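\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\toDist}{\overset{\mathcal{D}}{\longrightarrow}}

\title{The Exact Second-Order Cost of Jumps of Unbounded Variation\\ in Volatility Estimation}
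\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the small jumps of a L\'evy process resemble those of a stable process of index $Y\in(1,2)$, several estimators of the volatility $\sigma^2$ reach the asymptotic variance $2\sigma^4/n$ of the model without jumps. This criterion neither ranks these estimators nor measures what the jumps cost. We determine the next term of the minimax mean squared error, constant included. It equals
\[
\Big(\frac{2}{2-Y}\Big)^{4}\,\frac{C_++C_-}{4-Y}\,\Big(\frac{(2-Y)\sigma^2\ln n}{n}\Big)^{2-Y/2},
\]
where $C_\pm$ are the intensities of the small jumps. The exponent $4$ becomes $2$ if $Y$ is known, and $0$ if $C_\pm$ are known too. The same expression is the minimax error for recovering the realized variance of the unobserved Brownian component. Both bounds are attained, for every $Y\in(1,2)$ and for asymmetric, tempered jumps, by a truncated realized variance that is debiased with a Hill estimator computed from the discarded increments. The two-step debiased estimator of Boniece, Figueroa-L\'opez and Han misses the recovery bound by a power of $n$.
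\end{abstract}

\section{Introduction}

Separating the continuous part of a process from its jumps is a basic task of high-frequency statistics. Suppose that a L\'evy process $X=\sigma W+J$ is observed at the times $i/n$, $0\le i\le n$, and write $\Delta_i^nX$ for its increments. If the jump component $J$ could be removed, one would estimate $\sigma^2$ by
\begin{equation}\label{eq:RV}
RV_n:=\sum_{i=1}^n(\sigma\Delta_i^nW)^2,
\end{equation}
whose mean squared error (MSE) is $2\sigma^4/n$. The usual substitute is Mancini's \cite{Mancini} truncated realized quadratic variation (TRQV),
\[
\wh C_n(\varepsilon):=\sum_{i=1}^n(\Delta_i^nX)^2\one_{\{|\Delta_i^nX|\le\varepsilon\}}.
\]
For jumps of unbounded variation its bias exceeds $n^{-1/2}$, and Jacod and Reiss \cite{JR} proved that a bound on the jump activity alone does not allow estimation at the rate $\sqrt n$.

That rate can be restored when the L\'evy density behaves like $C_\pm|x|^{-1-Y}$ near $0^\pm$. Jacod and Todorov \cite{JT} did so by debiasing an empirical characteristic function. Mies \cite{Mies} obtained the optimal asymptotic variance for L\'evy processes of every index $Y<2$ by a method of moments. Boniece, Figueroa-L\'opez and Han \cite{BFH} obtained it for $Y<8/5$ by applying two extrapolation steps to the TRQV. Their method has since been carried over to semimartingales \cite{BFH2} and to spot volatility \cite{BFZ}. The volatility estimators of \cite{JT,Mies,BFH} share the limit law of $RV_n$, so the theory does not distinguish between them, or between them and $RV_n$. Simulations do. In the experiments of \cite{BFH} with $Y\le1.5$, the MSE of the two-step estimator lies between $1.5$ and about $200$ times $2\sigma^4/n$.

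We ask how much of such an excess is unavoidable, and how much of the unavoidable part is the price of debiasing with unknown jump parameters. Put $\bar C:=C_++C_-$ and
\begin{equation}\label{eq:Vn}
\varepsilon_n^*:=\sqrt{\frac{(2-Y)\sigma^2\ln n}{n}},\qquad
V_n:=\frac{\bar C}{4-Y}(\varepsilon_n^*)^{4-Y},\qquad
\kappa:=\frac{2}{2-Y}.
\end{equation}
We prove that the best possible MSE, in the local minimax sense and among all estimators, is
\begin{equation}\label{eq:main}
\frac{2\sigma^4}{n}+\kappa^{2d}\,V_n\,(1+o(1)),
\end{equation}
where $d=0$ if $(C_\pm,Y)$ is known, $d=1$ if only $Y$ is known, and $d=2$ if neither is known. We also prove that $\kappa^{2d}V_n$ is the smallest possible mean squared distance between an estimator and $RV_n$. At $Y=3/2$, for example, not knowing the jump parameters multiplies the cost of the jumps by $256$.

A heuristic explains the constant. Consider $\sum_i\varepsilon^2F(\Delta_i^nX/\varepsilon)$, where $F$ is even and $F(y)=y^2$ on $[-1,1]$. The jumps contribute approximately
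\[
\bar C\varepsilon^{2-Y}\int_0^\infty F(y)y^{-1-Y}dy\ \text{ to the bias},\qquad
\bar C\varepsilon^{4-Y}\int_0^\infty F(y)^2y^{-1-Y}dy\ \text{ to the variance}.
\]
If $d=0$, the bias can be subtracted, and it is best to take $F=0$ outside $[-1,1]$. If $d=1$, the first integral should vanish, as in Amorino and Gloter \cite{AG}. If $d=2$, its derivative in $Y$ should vanish as well. Under these constraints the second integral is minimized by taking $F=\ell_d$ outside $[-1,1]$, where
\begin{equation}\label{eq:ell}
\ell_0:=0,\qquad \ell_1:=1-\kappa,\qquad \ell_2(y):=1-\kappa^2+2(\kappa-1)^2\ln|y|,
\end{equation}
and the minimum is $\kappa^{2d}/(4-Y)$. Finally, the threshold should be lowered until it meets the Brownian increments, which outnumber the jumps below $\varepsilon_n^*$.

Two things are needed to turn this into a theorem. The lower bound has to cover arbitrary estimators, and for this we expand the Fisher information to second order. The upper bound has to work at a threshold close to $\varepsilon_n^*$, where the successive terms of the bias expansion in \cite{BFH} decrease only by factors of $\ln n$. Removing finitely many of those terms is not enough, so we iterate a correction based on exact moments.

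The closest earlier results are the following. A\"it-Sahalia and Jacod \cite{AJ08} showed that jumps do not change the leading term of the Fisher information for $\sigma$. The leading terms of the information for the jump parameters are given in \cite{AJ12} and \cite{Mies}. The level $\varepsilon_n^*$ was found by Figueroa-L\'opez and Mancini \cite{FM} as the MSE-optimal threshold of the uncorrected TRQV. Figueroa-L\'opez, Gong and Han \cite{FGH} extended that result and combined it with the moment method in a simulation study. Our estimator is a moment estimator of the kind introduced in \cite{Mies}. What is new in it is the choice of moment functions and threshold that attains \eqref{eq:main}. Comparing efficient estimators through the second term of the minimax risk is an idea taken from Levit \cite{Levit}; see \cite{DGT} for a semiparametric example. We are not aware of an earlier determination of this term for volatility estimation with jumps of unbounded variation.

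Section \ref{sec:setting} describes the model, and Section \ref{sec:main} states the results. Section \ref{sec:num} evaluates \eqref{eq:main} for the designs of \cite{BFH}. Appendix \ref{app:main} proves the theorems, using the propositions of Appendix \ref{app:key} and the lemmas of Appendix \ref{app:tech}.

\section{Setting and background}\label{sec:setting}

Let $X=\sigma W+J$, where $W$ is a Brownian motion and $J$ is an independent L\'evy process with triplet $(b,0,\nu)$ for the truncation function $x\one_{\{|x|\le1\}}$. We write $v=\sigma^2$. For $\theta=(v,C_+,C_-,Y)\in(0,\infty)^3\times(1,2)$, set
\[
\nu_\theta(dx):=C_{\sgn x}|x|^{-1-Y}dx,\qquad b_\theta:=-\int_{|x|>1}x\,\nu_\theta(dx).
\]
We denote by $\bP_\theta$ the law under which $(b,\nu)=(b_\theta,\nu_\theta)$, so that $J$ is strictly stable. The lower bounds are proved in this parametric model. The upper bounds hold in the following larger class, for any compact $\Theta\subset(0,\infty)^3\times(1,2)$, any $L<\infty$ and any $\gamma\in(0,1/2)$.

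\begin{assumption}\label{ass}
The law of $X$ belongs to the class $\cP=\cP(\Theta,L,\gamma)$ defined by
\[
\theta\in\Theta,\qquad |b-b_\theta|\le L,\qquad \int\big(|x|^{Y/2-\gamma}\wedge1\big)\,|\nu-\nu_\theta|(dx)\le L .
\]
\end{assumption}

This is a total variation version of the remainder condition in \cite{Mies}. In \cite[Assumption 2.1]{BFH} one has $\nu=q\,\nu_\theta$, where $q$ is bounded and $q(x)-1-\alpha_{\sgn x}x$ is $\nu_\theta$-integrable on $[-1,1]$. Every such process, and in particular every CGMY process with $Y\in(1,2)$, satisfies Assumption \ref{ass} with any $\gamma<1-Y/2$ and suitable $\Theta$ and $L$.

We work with the rescaled increments $Z_i:=\sqrt n\,\Delta_i^nX$ and $G_i:=\sqrt n\,\Delta_i^nW$, and with coordinates adapted to a rescaled threshold $a>0$. For $\xi=(v,t_+,t_-,Y)\in(0,\infty)\times\bR^2\times(1,2)$, put
\[
\omega_\pm:=e^{t_\pm},\qquad \lambda_\pm:=\omega_\pm a^Y,\qquad \omega:=\omega_++\omega_-,\qquad\lambda:=\lambda_++\lambda_-,\qquad
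\mu_\xi(x):=\lambda_{\sgn x}|x|^{-1-Y}.
\]
Let $p_\xi$ be the probability density with characteristic function $\exp(-vu^2/2+\Psi_\xi(u))$, where
\begin{equation}\label{eq:Psi}
\Psi_\xi(u):=\int(e^{iux}-1-iux)\mu_\xi(x)dx=\Gamma(-Y)\big(\lambda_+(-iu)^Y+\lambda_-(iu)^Y\big).
\end{equation}
Under $\bP_\theta$, the $Z_i$ have density $p_\xi$ for the value of $\xi$ determined by
\begin{equation}\label{eq:true}
\lambda_\pm=C_\pm n^{Y/2-1}.
\end{equation}
We call this the true value of $\xi$, also when the law is a general element of $\cP$.

\section{Main results}\label{sec:main}

We begin with the lower bounds. Given $\theta_0$ and a neighborhood $\mathcal O$ of it, let $\mathcal O_2:=\mathcal O$. Let $\mathcal O_1$ be the subset on which $Y$ keeps its value at $\theta_0$, and let $\mathcal O_0$ be the subset on which $C_+$, $C_-$ and $Y$ all do. The quantities $\kappa$ and $V_n$ of \eqref{eq:Vn} are evaluated at $\theta$.

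\begin{theorem}\label{thm:lower}
Let $\theta_0\in(0,\infty)^3\times(1,2)$ and $d\in\{0,1,2\}$. For every neighborhood $\mathcal O$ of $\theta_0$ and all estimators $T_n=T_n(\Delta_1^nX,\dots,\Delta_n^nX)$,
\begin{align}
\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal O_d}\ \frac{\bE_\theta(T_n-\sigma^2)^2-2\sigma^4/n}{\kappa^{2d}V_n}&\ge1,\label{eq:low1}\\
\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal O_d}\ \frac{\bE_\theta(T_n-RV_n)^2}{\kappa^{2d}V_n}&\ge1.\label{eq:low2}
\end{align}
\end{theorem}

We now construct an estimator that attains both bounds. The first $k:=\lceil\sqrt n\rceil$ increments are used only to choose the threshold:
\begin{equation}\label{eq:pilot}
\bar v:=-2\ln\Big(\frac1k\sum_{i\le k}\cos Z_i\Big),\qquad
\bar\lambda:=\frac1k\sum_{i\le k}\one_{\{|Z_i|>\ln n\}},\qquad
a:=\sqrt{2\bar v\,\ln\frac{\ln n}{\bar\lambda}}.
\end{equation}
From the other $n':=n-k$ increments we compute $\wh m:=\frac1{n'}\sum_{i>k}f(Z_i)$, where $f=(f_0,f_1,f_2,f_3)$ and
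\[
f_0(x):=x^2\one_{\{|x|\le a\}},\quad f_1(x):=\one_{\{x>a\}},\quad f_2(x):=\one_{\{x<-a\}},\quad
f_3(x):=\ln\Big(\frac{|x|}{a}\wedge n\Big)\one_{\{|x|>a\}}.
\]
Thus $\wh m_0$ is a TRQV with threshold $a/\sqrt n$, and the other coordinates describe the increments that it discards. For $m=(m_0,\dots,m_3)$, define
\begin{equation}\label{eq:H}
H(m):=\Big(m_0-a^2\,\frac{w_++w_-}{2-y},\ \ln w_+,\ \ln w_-,\ y\Big),\qquad
y:=\frac{m_1+m_2}{m_3},\quad w_+:=ym_1,\quad w_-:=ym_2 .
\end{equation}
This is the definition for $d=2$. For $d=1$, replace $y$ by the known $Y$. For $d=0$, also replace $w_\pm$ by the true $\omega_\pm$. When $d=2$, the last coordinate of $H(\wh m)$ is essentially Hill's estimator \cite{Hill}, and the first is the TRQV minus an estimate of its leading bias.

The remaining bias is removed by iteration, in the manner of Kuk \cite{Kuk}. Put
\begin{equation}\label{eq:iter}
M(\xi):=\int f\,p_\xi,\qquad B(\xi):=H(M(\xi))-\xi,\qquad
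\xi^{(0)}:=H(\wh m),\qquad \xi^{(j+1)}:=\xi^{(0)}-B(\xi^{(j)}).
\end{equation}
Our estimator $\wh v_n$ is the first coordinate of $\xi^{(\lceil\ln n\rceil)}$, projected onto $[0,n]$. If any step is undefined, we set $\wh v_n:=0$. The construction uses no knowledge of $\Theta$, $L$ or $\gamma$.

\begin{theorem}\label{thm:upper}
For $d\in\{0,1,2\}$, uniformly over $\cP$,
\begin{equation}\label{eq:up}
\bE(\wh v_n-\sigma^2)^2=\frac{2\sigma^4}{n}+\kappa^{2d}V_n(1+o(1)),\qquad
\bE(\wh v_n-RV_n)^2=\kappa^{2d}V_n(1+o(1)).
\end{equation}
Moreover, under every law in $\cP$,
\begin{equation}\label{eq:clt}
\bigg(\frac{RV_n-\sigma^2}{\sqrt{2\sigma^4/n}},\ \frac{\wh v_n-RV_n}{\sqrt{\kappa^{2d}V_n}}\bigg)\toDist\mathcal N(0,I_2).
\end{equation}
\end{theorem}

\begin{remark}
If $\Theta$ has nonempty interior, the two theorems give
\[
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\cP}\ \frac{\bE(T_n-\sigma^2)^2-2\sigma^4/n}{\kappa^4V_n}=1 .
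\]
Hence the drift, the asymmetry and the nonparametric remainder $\nu-\nu_\theta$ cost nothing at second order. Exactly stable jumps are formally excluded in \cite{BFH}, but \eqref{eq:low1} also holds for the class considered there. Indeed, for fixed $n$, the laws of the observations with $q(x)=e^{-s|x|}$ and $b=b_\theta$ converge in total variation to their law under $\bP_\theta$ as $s\downarrow0$, and the MSE is lower semicontinuous under this convergence.
\end{remark}

The distance to $RV_n$ separates estimators that have the same limit law. For $\zeta>1$, let
\[
(\mathcal A_\zeta\psi)(z):=\psi(z)-\frac{(\psi(\zeta z)-\psi(z))^2}{\psi(\zeta^2z)-2\psi(\zeta z)+\psi(z)}.
\]
The estimator of \cite{BFH} is $\wt C_n'':=(\mathcal A_{\zeta_2}\mathcal A_{\zeta_1}\wh C_n)(\varepsilon_n)$. The hypotheses below are those under which it is shown there to be efficient.

\begin{proposition}\label{prop:BFH}
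Let $X$ satisfy \cite[Assumption 2.1]{BFH} with $1<Y<8/5$. Let $\zeta_1,\zeta_2>1$ and
\[
n^{-\frac4{8+Y}}\ll\varepsilon_n\ll n^{-\left(\frac1{4-Y}\vee\frac1{2+Y/2}\right)},
\]
where $\ll$ means that the ratio tends to zero. Then
\[
\varepsilon_n^{-(2-Y/2)}\big(\wt C_n''-RV_n\big)\toDist\mathcal N(0,s^2)\qquad\text{for some } s^2\ge\frac{\bar C}{4-Y}.
\]
\end{proposition}

For all these thresholds, $\varepsilon_n^{4-Y}/V_n\gg n^{Y(4-Y)/(16+2Y)}(\ln n)^{Y/2-2}$. So $\wt C_n''$ is polynomially farther from $RV_n$ than $\wh v_n$ is, however its parameters are chosen in this range.

\section{Size of the second term for CGMY L\'evy processes}\label{sec:num}

The simulations in \cite{BFH} use CGMY jumps with $C_+=C_-=0.028$ and $n=19656$. Table \ref{tab} evaluates the two terms of \eqref{eq:main} at these values and sets them beside the MSEs reported there. We have not run new simulations.

\begin{table}[ht]
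\centering
\begin{tabular}{cc|cc|cc}
\hline
&&\multicolumn{2}{c|}{$2\sigma^4/n+\kappa^{2d}V_n$}&\multicolumn{2}{c}{MSE reported in \cite{BFH}}\\
$\sigma$&$Y$&$d=0$&$d=2$&two-step TRQV&Jacod--Todorov\\
\hline
0.2&1.25&1.03&2.5&2.3&13\\
0.2&1.35&1.04&4.9&13&52\\
0.2&1.50&1.08&21&208&393\\
0.2&1.70&1.15&295&7600&6300\\
0.4&1.25&1.01&1.6&1.9&2.9\\
0.4&1.35&1.02&2.5&1.5&4.8\\
0.4&1.50&1.03&8.1&15&25\\
0.4&1.70&1.05&91&553&267\\
\hline
\end{tabular}
\caption{The last four columns are in units of $2\sigma^4/n$.}\label{tab}
\end{table}

With known jump parameters, the second term adds at most $15\%$. With unknown parameters, it exceeds the first term in seven of the eight designs. This suggests that a large excess over $2\sigma^4/n$ should be expected from any method at these sample sizes, and that its main source is the need to learn $C_\pm$ and $Y$. The table is only indicative, for two reasons. The $o(1)$ in \eqref{eq:main} may decay as slowly as a power of $\ln n$. Also, a minimax bound does not constrain a tuned estimator at a single parameter value, and two of the reported MSEs do fall below the entry for $d=2$.

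\appendix
\section{Proofs for main theorems}\label{app:main}

In the appendices, $K$ and $c$ are positive constants that may change from line to line. Constants and $o(\cdot)$ terms are uniform over $\cP$ and over the thresholds and parameter sets under consideration. An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-N})$ for every $N$. We write $\phi_v$ for the $\mathcal N(0,v)$ density, and
\[
\chi_v(x):=\frac{\partial_v\phi_v(x)}{\phi_v(x)}=\frac{x^2-v}{2v^2},\qquad r_\xi:=p_\xi-\phi_v,\qquad
\Lambda_\xi(F):=\int F(y)\,\omega_{\sgn y}|y|^{-1-Y}dy .
\]
With $\lambda$ given by \eqref{eq:true}, a threshold $a$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\Big|\frac{a^2}{2v}-\ln\frac1\lambda-(1+Y)\ln\ln n\Big|\le K_0,
\end{equation}
where $K_0$ is a fixed large constant. In that case $a\sim\sqrt n\,\varepsilon_n^*$ and $e^{-a^2/2v}\asymp\omega a^{-2-Y}$. Since $Y>1$, it follows that
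\begin{equation}\label{eq:G}
a\to\infty,\qquad a\le n^{1/4},\qquad a^3e^{-a^2/2v}=o(\omega),
\end{equation}
and that
\begin{equation}\label{eq:sizes}
\frac{a^4\omega}{4-Y}\sim nV_n,\qquad V_n\ge \frac{c\lambda}{n}\ge n^{-3/2+c}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the weighted form of the van Trees argument \cite{GL}. Choose $a$ so that the left side of \eqref{eq:adm} vanishes at $\theta_0$, and let $\xi_0$ be the corresponding true value. The free coordinates of $\xi$ are $v$ if $d=0$, $(v,t_+,t_-)$ if $d=1$, and all four if $d=2$. Give them independent priors, centered at $\xi_0$, with density $\rho_n^{-1}\cos^2(\pi x/(2\rho_n))$ on $|x|\le\rho_n:=(\ln n)^{-2}$. Call the joint prior density $\varpi$.

Since $\ln C_\pm=t_\pm+Y\ln a+(1-Y/2)\ln n$, the support of $\varpi$ corresponds to a subset of $\mathcal O_d$ for large $n$. On this support $a$ is admissible. By \eqref{eq:sizes}, $\kappa^{2d}V_n=\mathcal V_n(1+o(1))$ there, where $\mathcal V_n$ is the value at $\theta_0$. It is therefore enough to bound the Bayes risks from below. In this proof, $\bE$ includes the average over $\varpi$.

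We may assume that $T_n$ takes values in $[0,2v_0]$. Projection onto this interval does not increase the risk in \eqref{eq:low1}. It increases the risk in \eqref{eq:low2} by at most $\bE(RV_n^2\one_{\{RV_n>2v_0\}})$, which is exponentially small.

Let $\mathbf e:=(1,0,0,0)$, and let $\mathbf w$ be the direction in Proposition \ref{prop:info}. Both involve only free coordinates. For $\mathbf u\in\{\mathbf e,\mathbf w\}$, put $\Pi_{\mathbf u}:=\partial_{\mathbf u}(2v^2\varpi)/(n\varpi)$. Since $|\mathbf w|\le Ka^2$, we have $\bE\Pi_{\mathbf u}^2\le K(\ln n)^6/n^2=o(\mathcal V_n)$. Define
\[
S:=\frac{2v^2}{n}\sum_{i=1}^n\frac{\partial_{\mathbf w}p_\xi}{p_\xi}(Z_i)+\Pi_{\mathbf w},\qquad
S^\circ:=\frac{2v^2}{n}\sum_{i=1}^n\chi_v(\sigma G_i)+\Pi_{\mathbf e}=RV_n-v+\Pi_{\mathbf e}.
\]
The two sums are centered given $\xi$, and hence orthogonal to the $\Pi_{\mathbf u}$.

By Lemma \ref{lem:density}, the map $\xi\mapsto p_\xi$ is continuously differentiable in $L^1$. Integration by parts therefore gives
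\[
n\,\bE[(T_n-v)S]=\int\Big(2v^2\varpi\,\partial_{\mathbf w}\bE_\xi T_n+(\bE_\xi T_n-v)\,\partial_{\mathbf w}(2v^2\varpi)\Big)d\xi=\bE(2v^2).
\]
Since $p_\xi$ is the convolution of $\phi_v$ with a law that does not depend on $v$,
\begin{equation}\label{eq:cond}
\bE_\xi\big(\chi_v(\sigma G_i)\mid Z_i\big)=\frac{\partial_{\mathbf e}p_\xi}{p_\xi}(Z_i).
\end{equation}
The same integration by parts in the direction $\mathbf e$ thus gives $n\,\bE[(T_n-v)S^\circ]=\bE(2v^2)$.

Proposition \ref{prop:info} shows that $\bE S^2=\bE(2v^2/n)-\mathcal V_n(1+o(1))$. Consequently,
\[
\bE(T_n-v)^2\ge2\,\bE[(T_n-v)S]-\bE S^2=\bE(2v^2/n)+\mathcal V_n(1+o(1)),
\]
which proves \eqref{eq:low1}. Next, by \eqref{eq:cond} and Proposition \ref{prop:info},
\begin{align*}
\bE[(RV_n-v)(S-S^\circ)]&=n^{-1}\bE\big(4v^4I(\mathbf e,\mathbf w)-2v^2\big)=-\mathcal V_n(1+o(1)),\\
\bE(S-S^\circ)^2&=n^{-1}\bE\big(4v^4I(\mathbf w,\mathbf w)-8v^4I(\mathbf e,\mathbf w)+2v^2\big)+o(\mathcal V_n)=\mathcal V_n(1+o(1)).
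\end{align*}
As $\bE[(T_n-v)(S-S^\circ)]=0$, we obtain $\bE[(T_n-RV_n)(S-S^\circ)]=\mathcal V_n(1+o(1))$. The Cauchy--Schwarz inequality now gives \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1.} We show that the threshold \eqref{eq:pilot} is admissible with overwhelming probability. By \eqref{eq:coupling} and \eqref{eq:Dsmall} below, $\bE\cos Z_1=e^{-v/2}+O(n^{-c})$. Hoeffding's inequality gives $|\bar v-v|\le n^{-c}$ with overwhelming probability. Lemmas \ref{lem:moments} and \ref{lem:remainder}, applied with the threshold $\ln n$, give $\bP(|Z_1|>\ln n)\asymp\lambda(\ln n)^{-Y}$. Since $k\lambda\asymp n^{(Y-1)/2}$, Chernoff's bound shows that $\bar\lambda\asymp\lambda(\ln n)^{-Y}$ with overwhelming probability. Together these imply \eqref{eq:adm}.

As $0\le\wh v_n\le n$, the exceptional event is negligible in \eqref{eq:up} and \eqref{eq:clt}. The increments with $i>k$ are independent of $a$, so in Steps 2 and 3 we treat $a$ as a fixed admissible number. Let $\xi$ be the true value, and put $\tau:=a^2\omega=O(n^{-c})$.

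\smallskip\noindent
\textbf{Step 2.} We linearize $\wh v_n$. Fix a small $\rho>0$. Let $\cU$ be the set of $\xi'$ with $|v'-v|\le1/\ln n$ whose other free coordinates are within $\rho$ of those of $\xi$, the known coordinates being held fixed. On $\cU$ we have $\omega_\pm'\asymp\omega$ and $\lambda'\le1$, and \eqref{eq:G} holds with $v'$ in place of $v$. Define
\[
M^0(\xi'):=\Big(v'+\frac{a^2\omega'}{2-Y'},\ \frac{\omega'_+}{Y'},\ \frac{\omega'_-}{Y'},\ \frac{\omega'}{(Y')^2}\Big).
\]
By Lemma \ref{lem:moments}, in the norm of $C^2(\cU)$,
\[
M_0-M_0^0=o(\tau),\qquad M_j-M_j^0=o(\omega),\quad j=1,2,3 .
\]
Here we used that the cap in $f_3$ only multiplies the last main term by $1-n^{-Y'}$.

Direct substitution gives $H(M^0(\xi'))=\xi'$. Regard $H$ as a function of $m_0$ and $\mathbf m:=(m_1,m_2,m_3)/\omega$. Its first coordinate has the form $m_0-\tau Q(\mathbf m)$, and its other coordinates depend only on $\mathbf m$. These coordinates and $Q$ have bounded derivatives of orders one to three near the values of $\mathbf m$ taken by $M^0$ on $\cU$. Since $B=H\circ M-H\circ M^0$, we conclude that
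\begin{equation}\label{eq:B}
\|B_0\|_{C^2(\cU)}=o(\tau),\qquad \|B_j\|_{C^2(\cU)}=o(1),\quad j=1,2,3.
\end{equation}

Put $e_0:=\wh m_0-M_0(\xi)$ and $e_j:=(\wh m_j-M_j(\xi))/\omega$ for $j\ge1$. Each $f_j$ is bounded by $K\ln n$. Lemmas \ref{lem:moments} and \ref{lem:remainder} give $\bE f_0(Z_1)^2\le K$, $\bE f_j(Z_1)^2\le K\omega$ for $j\ge1$, and $|\bE f_j(Z_1)-M_j(\xi)|\le\sqrt{\omega/n}$ for all $j$. By Bernstein's inequality, with overwhelming probability,
\begin{equation}\label{eq:e}
|e|:=\max_j|e_j|\le\frac{\ln n}{\sqrt{n\omega}}\le n^{-c}.
\end{equation}

Suppose that \eqref{eq:e} holds. Then $D:=H(\wh m)-H(M(\xi))$ satisfies $|D|\le K|e|$, and $\xi^{(0)}=\xi+B(\xi)+D$ belongs to $\cU$. By \eqref{eq:B}, the map $\xi'\mapsto\xi^{(0)}-B(\xi')$ sends $\cU$ into itself and has Lipschitz constant $o(1)$. It has a fixed point $\wh\xi$, and $\xi^{(\lceil\ln n\rceil)}$ is within $n^{-2}$ of $\wh\xi$. The fixed point satisfies
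\[
\wh\xi-\xi+B(\wh\xi)-B(\xi)=D,
\]
so that $|\wh\xi-\xi|\le2|D|$. By Taylor's formula, $\wh\xi-\xi=(\mathrm{Id}+B'(\xi))^{-1}(D+D')$, where $D'_0=O(\tau|e|^2)$ and $D'_j=O(|e|^2)$ for $j\ge1$. The first row of $(\mathrm{Id}+B'(\xi))^{-1}$ is $(1,0,0,0)+o(\tau)$, by \eqref{eq:B}. Expanding $D$ to first order in $e$, we obtain
\begin{equation}\label{eq:lin}
\wh v_n-v=c_0e_0+\tau\sum_{j=1}^3c_je_j+O\Big(\frac{(\ln n)^3}{n}\Big).
\end{equation}
The coefficients are nonrandom, with $c_0=1+o(\tau)$ and $c_j=-\partial_jQ+o(1)$, where the gradient is taken at the point given by $M^0(\xi)$.

For $d=2$ we have $Q(\mathbf m)=(\mathbf m_1+\mathbf m_2)^2/(2\mathbf m_3-\mathbf m_1-\mathbf m_2)$. At the point in question, $(\mathbf m_1+\mathbf m_2)/(2\mathbf m_3-\mathbf m_1-\mathbf m_2)=\kappa-1$, and hence
\[
-\nabla Q=\big(1-\kappa^2,\ 1-\kappa^2,\ 2(\kappa-1)^2\big).
\]
For $d=1$ we have $-\nabla Q=(1-\kappa,1-\kappa,0)$, and for $d=0$ we have $\nabla Q=0$. These are the coefficients of $\ell_d$ in \eqref{eq:ell}.

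\smallskip\noindent
\textbf{Step 3.} Let $g:=c_0f_0+a^2\sum_{j\ge1}c_jf_j$, and write $g(x)=a^2F(x/a)$. By Step 2 and Lemma \ref{lem:ell}, $\Lambda_\xi(F^2)=\omega(\kappa^{2d}+o(1))/(4-Y)$. Proposition \ref{prop:cov} and \eqref{eq:sizes} yield
\begin{equation}\label{eq:varg}
\Var g(Z_1)=2v^2+n\kappa^{2d}V_n(1+o(1)),\qquad \Cov(g(Z_1),vG_1^2)=2v^2+o(nV_n).
\end{equation}
Write
\[
\wh v_n-v=\cL_n+b_n+R_n,\qquad \cL_n:=\frac1{n'}\sum_{i>k}\big(g(Z_i)-\bE g(Z_1)\big),\qquad b_n:=\bE g(Z_1)-\int g\,p_\xi .
\]
Lemma \ref{lem:remainder} and \eqref{eq:sizes} give $b_n^2=o(V_n)$. We always have $|R_n|\le Kn$, so \eqref{eq:lin} gives $\bE R_n^2\le K(\ln n)^6/n^2$. By \eqref{eq:sizes},
\[
|\bE(\cL_nR_n)|\le K(\ln n)^3n^{-3/2}=o(V_n),\qquad \frac1{n'}-\frac1n=O(n^{-3/2})=o(V_n).
\]
Since $\bE\cL_n=0$, the first expansion in \eqref{eq:up} follows from \eqref{eq:varg}.

For the remaining claims, let $RV_n':=\frac v{n'}\sum_{i>k}G_i^2$. Unconditionally, $\bE(RV_n'-RV_n)^2=2v^2(1/n'-1/n)=o(V_n)$, so we may replace $RV_n$ by $RV_n'$. With $\eta_i:=g(Z_i)-\bE g(Z_1)-v(G_i^2-1)$,
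\[
\wh v_n-RV_n'=\frac1{n'}\sum_{i>k}\eta_i+b_n+R_n .
\]
By \eqref{eq:varg}, $\Var\eta_i=n\kappa^{2d}V_n(1+o(1))$. This proves the second expansion in \eqref{eq:up}. Also by \eqref{eq:varg}, the correlation of $\eta_i$ and $G_i^2$ tends to zero. Lindeberg's condition holds because $|\eta_i|\le K((\ln n)^2+G_i^2)$, while $n'\Var\eta_i\ge\sqrt n$. Hence \eqref{eq:clt} holds along every sequence of admissible thresholds, and therefore unconditionally.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:BFH}]
Write $\varepsilon=\varepsilon_n$. We use one result from \cite{BFH}. Propositions B.1 and B.2 of that paper, with the remainders bounded as in the proof of its Theorem 3.2, show that under the present hypotheses, for each fixed $z\ge1$,
\[
\bE\wh C_n(z\varepsilon)=\sigma^2+k_1(z\varepsilon)^{2-Y}+k_2n^{-1}(z\varepsilon)^{-Y}+o(\varepsilon^{2-Y/2}),
\]
where $k_1=\bar C/(2-Y)$ and $k_2=-\bar C\sigma^2(Y+1)(Y+2)/(2Y)$. Define $U_n$ by
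\begin{equation}\label{eq:Un}
\frac{\wh C_n(z\varepsilon)-RV_n}{k_1\varepsilon^{2-Y}}=z^{2-Y}+x_nz^{-Y}+y_nU_n(z),\qquad
x_n:=\frac{k_2}{k_1n\varepsilon^2},\quad y_n:=\frac{\varepsilon^{Y/2}}{k_1}.
\end{equation}
Then $\bE U_n(z)\to0$, and the hypotheses on $\varepsilon$ give $x_n^2\ll y_n\ll|x_n|\ll1$.

The threshold $a:=\sqrt n\,\varepsilon$ satisfies \eqref{eq:G}, and $a^4\omega/n=\bar C\varepsilon^{4-Y}$. Proposition \ref{prop:cov}, applied to the functions $y^2\one_{\{|y|\le z\}}$, gives
\[
\Cov(U_n(z),U_n(z'))\to\frac{\bar C}{4-Y}(z\wedge z')^{4-Y}.
\]
The centered summands of $U_n(z)$ are bounded by $K(1+G_i^2)\varepsilon^{Y/2}$, so Lindeberg's condition holds. Thus the finite-dimensional laws of $U_n$ converge to those of a centered Gaussian process $U$ with this covariance. In particular, $U$ has independent increments.

The operator $\mathcal A_\zeta$ commutes with adding a constant and with multiplying by one. It annihilates $z^p$ for $p\ne0$, and its derivative at this function is
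\[
(\mathcal D_{\zeta,p}\psi)(z)=\frac{\zeta^{2p}\psi(z)-2\zeta^p\psi(\zeta z)+\psi(\zeta^2z)}{(\zeta^p-1)^2}.
\]
Let $\mathcal D_1:=\mathcal D_{\zeta_1,2-Y}$ and $\mathcal D_2:=\mathcal D_{\zeta_2,-Y}$. Applying $\mathcal A_{\zeta_1}$ to \eqref{eq:Un} gives
\[
k_3x_nz^{-Y}+y_n\mathcal D_1U_n(z)+O_P(x_n^2),\qquad k_3:=\bigg(\frac{\zeta_1^{2-Y}-\zeta_1^{-Y}}{\zeta_1^{2-Y}-1}\bigg)^2\ne0 .
\]
Applying $\mathcal A_{\zeta_2}$ to this gives $y_n\mathcal D_2\mathcal D_1U_n(z)+O_P(x_n^2+y_n^2/|x_n|)$, and the remainder is $o_P(y_n)$. The limit in the proposition is therefore $(\mathcal D_2\mathcal D_1U)(1)$. This is a linear combination of values $U(z)$, $z\ge1$, with coefficients that sum to one. It equals $U(1)$ plus an independent variable, so its variance is at least $\bar C/(4-Y)$.
\end{proof}

\section{Key auxiliary results}\label{app:key}

The first proposition is the second-order expansion of the Fisher information
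\[
I(\mathbf u,\mathbf u'):=\int\frac{\partial_{\mathbf u}p_\xi\,\partial_{\mathbf u'}p_\xi}{p_\xi}.
\]

\begin{proposition}\label{prop:info}
Let $a$ and $\varpi$ be as in the proof of Theorem \ref{thm:lower}. Write the function $\ell_d$ associated with $\theta_0$ as $\alpha+\beta\ln|y|$, and put
\[
\mathbf e:=(1,0,0,0),\qquad \mathbf w:=\mathbf e+\frac{a^2}{2v_0^2}(0,\alpha,\alpha,-\beta).
\]
Then, uniformly on the support of $\varpi$, both $4v^4I(\mathbf w,\mathbf w)$ and $4v^4I(\mathbf e,\mathbf w)$ are of the form $2v^2-n\kappa^{2d}V_n(1+o(1))$.
\end{proposition}

\begin{proof}
We drop the subscript $\xi$. For the moment let $\alpha,\beta$ be arbitrary constants, and put $\ell(y):=\alpha+\beta\ln|y|$. We shall prove that
\begin{equation}\label{eq:Iww}
4v^4I(\mathbf w,\mathbf w)=2v^2+a^4\omega\Big(-\frac1{4-Y}+2\int_0^1\ell(y)y^{1-Y}dy+\int_1^\infty\ell(y)^2y^{-1-Y}dy+o(1)\Big).
\end{equation}
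The direction $\mathbf w$ is chosen so that $\partial_{\mathbf w}\mu(x)=\frac{a^2}{2v_0^2}\ell(x/a)\mu(x)$. Define an approximate score by
\[
g(x):=\chi_v(x)\one_{\{|x|\le a\}}+\frac{a^2}{2v_0^2}\ell(x/a)\one_{\{|x|>a\}}.
\]
Then
\begin{equation}\label{eq:dual}
I(\mathbf w,\mathbf w)=2\int g\,\partial_{\mathbf w}p-\int g^2p+\int\frac{(\partial_{\mathbf w}p-gp)^2}{p}.
\end{equation}

\smallskip\noindent
\textbf{Step 1.} We evaluate the first two terms. We have $p=\phi_v+r$ and $\partial_{\mathbf w}p=\chi_v\phi_v+\partial_{\mathbf w}r$. By \eqref{eq:gauss}, both $\int g\chi_v\phi_v$ and $\int g^2\phi_v$ equal $1/(2v^2)+o(a^4\omega)$.

Write $2v^2g(x)=a^2F(x/a)-v$. Then $F(y)=y^2$ on $[-1,1]$, and $F(y)=\ell(y)+o(1)(1+\ln|y|)$ elsewhere. Since $\int r=\int\partial_{\mathbf w}r=0$, formula \eqref{eq:jump} gives
\[
4v^4\int g\,\partial_{\mathbf w}r=a^4\Lambda(F\ell)+o(a^4\omega),\qquad
4v^4\int g^2r=a^4\Lambda(F^2)+o(a^4\omega).
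\]
So the first two terms of \eqref{eq:dual} produce the right side of \eqref{eq:Iww}.

\smallskip\noindent
\textbf{Step 2.} We show that the last term of \eqref{eq:dual} is $o(a^4\omega)$. By Lemma \ref{lem:density} and $\lambda_+\asymp\lambda_-$, there is a constant $x_0$ such that $\mu/2\le r\le2\mu$ on $\{|x|\ge x_0\}$. Moreover $\sup|r|\to0$. Hence $p\ge\phi_v/2$ everywhere, and $p\ge\mu/2$ on $\{|x|\ge x_0\}$. Fix $\delta\in(0,1/2)$ and split the line into three regions.

On $\{|x|\le(1-\delta)a\}$ we have $\partial_{\mathbf w}p-gp=\partial_{\mathbf w}r-\chi_vr=O(\lambda a^2\ln a)$. By \eqref{eq:adm}, this region contributes at most
\[
K\lambda^2a^5(\ln a)^2e^{(1-\delta)^2a^2/2v}\le\lambda^{2-(1-\delta)^2}(\ln n)^K=o(\omega).
\]

On $\{(1-\delta)a<|x|\le a\}$, Lemma \ref{lem:density} gives $|\partial_{\mathbf w}r-\chi_vr|\le Ka^2\mu$. This region contributes at most $K\delta a^4\omega$, with $K$ independent of $\delta$.

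On $\{|x|>a\}$ we have $\partial_{\mathbf w}\mu=g\mu$, and therefore
\[
\partial_{\mathbf w}p-gp=(\chi_v-g)\phi_v+\big[\partial_{\mathbf w}(r-\mu)-g\,(r-\mu)\big].
\]
The bracket is $O(a^2\mu(x)\ln|x|/|x|)$, by Lemma \ref{lem:density}. Using \eqref{eq:gauss}, this region contributes at most
\[
K\int_{|x|>a}(\chi_v-g)^2\phi_v+Ka^4\int_{|x|>a}\frac{(\ln|x|)^2}{x^2}\mu(x)dx=o(a^4\omega).
\]
Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:Iww}.

\smallskip\noindent
\textbf{Step 3.} Now take $\ell=\ell_d$. The claim about $I(\mathbf w,\mathbf w)$ follows from \eqref{eq:Iww}, Lemma \ref{lem:ell} and \eqref{eq:sizes}, since $Y-Y_0\to0$ on the support of $\varpi$. The direction associated with $-\ell_d$ is $\mathbf w^-:=2\mathbf e-\mathbf w$, and
\[
I(\mathbf e,\mathbf w)=I(\mathbf e,\mathbf e)+\tfrac14\big(I(\mathbf w,\mathbf w)-I(\mathbf w^-,\mathbf w^-)\big).
\]
Applying \eqref{eq:Iww} to $0$, $\ell_d$ and $-\ell_d$, we get
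\[
4v^4I(\mathbf e,\mathbf w)=2v^2+a^4\omega\Big(-\frac1{4-Y}+\int_0^1\ell_d(y)y^{1-Y}dy+o(1)\Big).
\]
Lemma \ref{lem:ell} completes the proof.
\end{proof}

For a function $F$ on $\bR$, let $\|F\|$ denote the sum of its supremum norm and its total variation.

\begin{proposition}\label{prop:cov}
Let the law of $X$ belong to $\cP$, let $a$ satisfy \eqref{eq:G}, and let $\xi$ be the true value. For $j=1,2$, let $g_j(x)=a^2F_j(x/a)$. Assume that $F_j(y)=s_jy^2$ on $[-1,1]$ with $s_j=1+O(a^2\omega)$, that $|F_j(y)|\le K(1+\ln|y|)$ elsewhere, and that $\|F_j\|\le K\ln n$. Then
\[
\Cov(g_1(Z_1),g_2(Z_1))=2v^2+a^4\Lambda_\xi(F_1F_2)+o(a^4\omega),\qquad
\Cov(g_1(Z_1),vG_1^2)=2v^2+O(a^2\omega).
\]
\end{proposition}

\begin{proof}
Since $a\le n^{1/4}$, we have $a^2\omega\to0$ and $\sqrt{\lambda/n}\le K\omega$. Lemma \ref{lem:remainder} therefore replaces the expectations below by integrals against $p_\xi$ or $\partial_vp_\xi$, within the stated errors. Lemma \ref{lem:moments} then gives
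\begin{gather*}
\bE[g_1(Z_1)g_2(Z_1)]=3s_1s_2v^2+a^4\Lambda_\xi(F_1F_2)+o(a^4\omega),\qquad \bE g_j(Z_1)=s_jv+O(a^2\omega),\\
\bE[g_1(Z_1)\chi_v(\sigma G_1)]=s_1+o(a^2\omega).
\end{gather*}
The claims follow, because $vG_1^2-v=2v^2\chi_v(\sigma G_1)$ and $a^2\omega=o(a^4\omega)$.
\end{proof}

\section{Technical lemmas}\label{app:tech}

In the first two lemmas, $(v,Y)$ ranges over a compact subset of $(0,\infty)\times(1,2)$, $\lambda\le1$ and $a\ge3$. The symbol $\partial^\iota$ denotes a partial derivative in $\xi$ of order $|\iota|\le2$.

\begin{lemma}\label{lem:density}
We have $|\partial^\iota r_\xi(x)|\le K\lambda(\ln a)^{|\iota|}$ for all $x$, and
\[
|\partial^\iota(r_\xi-\mu_\xi)(x)|\le K\lambda(\ln a)^{|\iota|}|x|^{-2-Y},\qquad |x|\ge1.
\]
\end{lemma}

\begin{proof}
Since $\ln\lambda_\pm=t_\pm+Y\ln a$, it is enough to prove the bounds, without the factors $\ln a$, for derivatives in the coordinates $(v,\ln\lambda_+,\ln\lambda_-,Y)$. We use these coordinates in this proof. By \eqref{eq:Psi}, $\operatorname{Re}\Psi\le0$ and
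\begin{equation}\label{eq:symbol}
|\partial_u^j\partial^\iota\Psi(u)|\le K\lambda|u|^{Y-j}(1+|\ln|u||)^2,\qquad u\ne0,\quad 0\le j\le4.
\end{equation}
The Fourier transform of $r$ is $e^{-vu^2/2}(e^\Psi-1)$, so the first bound follows by Fourier inversion. For the second, write $r=r_1+r_2$, where $r_1$ and $r_2$ have the transforms
\[
e^{-vu^2/2}\,\Psi\qquad\text{and}\qquad e^{-vu^2/2}\,\Psi^2\int_0^1(1-s)e^{s\Psi}ds .
\]

Let $\psi$ be the transform of $\partial^\iota r_2$. Every term in $\psi^{(j)}$ contains at least two factors of the form \eqref{eq:symbol}. Since $2Y-(Y+1)\ge c$, the logarithms can be absorbed, and
\[
|\psi^{(j)}(u)|\le K\lambda|u|^{Y+1-j}e^{-cu^2},\qquad 0\le j\le4.
\]
Split the inversion integral with a smooth cutoff at $|u|\asymp1/|x|$. The inner part is $O(\lambda|x|^{-2-Y})$. After four integrations by parts, the outer part is at most
\[
K\lambda|x|^{-4}\int_{1/|x|}^\infty u^{Y-3}du\le K\lambda|x|^{-2-Y}.
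\]

Next, $r_1(x)=\int(\phi_v(x-y)-\phi_v(x)+y\phi_v'(x))\mu(y)dy$. Hence
\[
\partial^\iota r_1(x)=\int\big(\varphi(x-y)-\varphi(x)+y\varphi'(x)\big)\wt\mu(y)dy,
\]
where $\varphi=\partial_v^j\phi_v$ carries the derivatives in $v$, and $\wt\mu$ is $\mu$ differentiated in the remaining variables. The function $\varphi$ is an even Schwartz function with integral $\one_{\{j=0\}}$. Also $|\wt\mu^{(l)}(y)|\le K\lambda|y|^{-1-Y-l}(1+|\ln|y||)^2$ for $l\le2$.

By Taylor's formula, the region $|y|\le|x|/2$ contributes $O(\lambda|x|^{-4})$. On $|y|>|x|/2$, the same bound holds for the terms containing $\varphi(x)$ and $\varphi'(x)$, and for the term containing $\varphi(x-y)$ where $|x-y|>|x|/2$. Since $\varphi$ is even, what remains is
\[
\int_{|z|\le|x|/2}\varphi(z)\wt\mu(x-z)dz=\one_{\{j=0\}}\wt\mu(x)+O\big(\lambda|x|^{-3-Y}(1+\ln|x|)^2\big).
\]
The main term equals $\partial^\iota\mu(x)$, which proves the lemma.
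\end{proof}

\begin{lemma}\label{lem:moments}
Suppose that $|F(y)|\le Ky^2$ on $[-1,1]$ and $|F(y)|\le K(1+\ln|y|)^2$ elsewhere. As $a\to\infty$,
\begin{equation}\label{eq:jump}
\int F(x/a)\,\partial^\iota r_\xi(x)dx=\partial^\iota\Lambda_\xi(F)+o(\omega).
\end{equation}
If also $a^3e^{-a^2/2v}=o(\omega)$, then
\begin{equation}\label{eq:gauss}
\int_{|x|>a}(x/a)^4\,|\partial_v^j\phi_v(x)|\,dx=o(\omega),\qquad j=0,1,2.
\end{equation}
\end{lemma}

\begin{proof}
A change of variables gives $\Lambda_\xi(F)=\int F(x/a)\mu_\xi(x)dx$. On $|x|\le1$, we bound $\partial^\iota r_\xi$ and $\partial^\iota\mu_\xi$ separately. On $|x|>1$, we use the second bound of Lemma \ref{lem:density} together with $|F(y)|\le Ky^2$. The error in \eqref{eq:jump} is thus at most
\[
K\lambda a^{-2}(\ln a)^2\Big(1+\int_1^\infty x^{-Y}dx\Big)\le K\omega a^{Y-2}(\ln a)^2=o(\omega).
\]
The integral in \eqref{eq:gauss} is at most $Ka^{2j-1}e^{-a^2/2v}$.
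\end{proof}

The next lemma passes from the stable model to the class $\cP$.

\begin{lemma}\label{lem:remainder}
Let the law of $X$ belong to $\cP$, let $a$ satisfy \eqref{eq:G}, and let $\xi$ be the true value. If $g$ has bounded variation and is even on $[-a,a]$, then, for $j=0,1$,
\[
\Big|\bE\big[g(Z_1)\chi_v(\sigma G_1)^j\big]-\int g\,\partial_v^jp_\xi\Big|\le K\|g\|\,n^{-c}\sqrt{\lambda/n}.
\]
\end{lemma}

\begin{proof}
Write $Z_1=\sigma G_1+J^*$, and let $\wt J$ have the law of $J^*$ under $\bP_\theta$. Let $\nu^\pm$ be the positive and negative parts of $\nu-\nu_\theta$. Both integrate $|x|\wedge1$. Let $D^\pm$ be $\sqrt n$ times the sum of the jumps on $[0,1/n]$ of independent L\'evy processes with L\'evy measures $\nu^\pm$. A comparison of characteristic exponents gives
\begin{equation}\label{eq:coupling}
J^*+D^-\overset{\mathcal D}{=}\wt J+D^++\delta_n,\qquad
\delta_n:=n^{-1/2}\Big(b-b_\theta-\int_{|x|\le1}x\,(\nu-\nu_\theta)(dx)\Big).
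\end{equation}
We have $|\delta_n|\le2Ln^{-1/2}$. Since $x\mapsto|x|\wedge1$ is subadditive,
\begin{equation}\label{eq:Dsmall}
\bE(|D^\pm|\wedge1)\le\frac1n\int(\sqrt n|x|\wedge1)\,\nu^\pm(dx)\le Ln^{Y/4-1-\gamma/2}.
\end{equation}

Put $\psi(y):=\int g(x+y)\partial_v^j\phi_v(x)dx$. This function and its first two derivatives are bounded by $K\|g\|$. The expectation in the lemma equals $\bE\psi(J^*)$. By \eqref{eq:coupling} and \eqref{eq:Dsmall}, it differs by at most $K\|g\|n^{Y/4-1-\gamma/2}$ from
\[
\bE\psi(\wt J+\delta_n)=\psi(\delta_n)+\int g(x+\delta_n)\,\partial_v^jr_\xi(x)dx .
\]
With $0$ in place of $\delta_n$, the right side equals $\int g\,\partial_v^jp_\xi$.

This replacement changes the integral by at most $K\|g\|\lambda|\delta_n|$, by Lemma \ref{lem:density}. Since $g$ is even on $[-a,a]$, we have $|\psi'(0)|\le K\|g\|a^2e^{-a^2/2v}\le K\|g\|\lambda$. Hence $|\psi(\delta_n)-\psi(0)|\le K\|g\|(\lambda|\delta_n|+\delta_n^2)$. The total error is at most
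\[
K\|g\|\big(n^{Y/4-1-\gamma/2}+n^{Y/2-3/2}+n^{-1}\big).
\]
The claim follows, because $\sqrt{\lambda/n}\asymp n^{Y/4-1}$ and $Y$ stays in a compact subset of $(1,2)$.
\end{proof}

\begin{lemma}\label{lem:ell}
For $d=0,1,2$,
\[
\int_1^\infty\ell_d(y)^2y^{-1-Y}dy=-\int_0^1\ell_d(y)y^{1-Y}dy=\frac{\kappa^{2d}-1}{4-Y}.
\]
\end{lemma}

\begin{proof}
For $\ell(y)=\alpha+\beta\ln y$, the first two expressions equal
\[
\frac{(\alpha+\beta/Y)^2+(\beta/Y)^2}{Y}\qquad\text{and}\qquad-\frac{\alpha}{2-Y}+\frac{\beta}{(2-Y)^2}.
\]
Put $\varrho:=\kappa-1=Y/(2-Y)$, so that $\varrho^2/Y=(\kappa^2-1)/(4-Y)$. The case $d=0$ is trivial. For $d=1$ we have $\alpha=-\varrho$ and $\beta=0$, and both expressions equal $\varrho^2/Y$. For $d=2$ we have $\alpha=-\varrho-\varrho\kappa$ and $\beta/Y=\varrho\kappa$, and both equal $\varrho^2(1+\kappa^2)/Y$.
\end{proof}

\end{document}
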